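# Locating the Boundary of Asymptotic Normality under Cross-sectional Dependence in Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much cross-sectional dependence is compatible with asymptotic normality of the fixed effect and pooled estimators. Dependence is measured only by the largest eigenvalue of the error covariance matrix. The errors have a Gaussian copula with an arbitrary correlation matrix, so no distance, ordering or summability is assumed. For every non-normal marginal distribution with regular tails, we find the worst possible distance from normality up to constant factors. This gives a necessary and sufficient growth condition for the central limit theorem. In a short panel of $N$ units, the boundary for the eigenvalue is $N^{1/2}$ for smooth marginals and $N^{1/3}$ for binary ones, and every exponent in between occurs. Long panels and time series dependence are also treated. The main tool is a normal approximation inequality that uses only first derivatives and strengthens the Gaussian second order Poincaré inequality.

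## 1 Introduction

Errors in a panel regression are usually correlated across units, and the researcher seldom knows which units are close to which. The strength of dependence is therefore often measured by the largest eigenvalue of the error covariance matrix (Chamberlain and Rothschild, 1983; Chudik, Pesaran and Tosetti, 2011). Basak and Das (2018) call dependence weak, moderate or strong according as this eigenvalue is bounded, grows at a rate $h_N=o(N)$, or is of order $N$. They ask whether the usual estimators obey a central limit theorem (CLT) in each case. Under weak dependence and independent periods, their theorem requires $N/T\to0$. Under ergodic time dependence they assume the CLT.

The available CLTs use information that an eigenvalue does not carry. It may be a distance (Jenish and Prucha, 2009), a network (Kojevnikov, Marmer and Song, 2021), a partition into independent clusters (Hansen and Lee, 2019), or linearity in independent shocks (Hidalgo and Schafgans, 2021). For nonlinear functions of Gaussian variables, Breuer and Major (1983) and Bardet and Surgailis (2013) impose summability on powers of the correlations. The bounds of Nourdin, Peccati and Yang (2019) and Nourdin, Nualart and Peccati (2021) need only one derivative, but they concern stationary sequences and also involve such sums.

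The closest eigenvalue result is the second order Poincaré inequality of Chatterjee (2009). For functions with two bounded derivatives, it yields normality when $h_N=o(N^{1/3})$. Bounded eigenvalues, or polynomial functions, can be handled by the contraction criteria in Nourdin and Peccati (2012).

In this paper we find where normality ends. For errors with a Gaussian copula, the CLT holds for all admissible designs and correlation matrices if and only if the eigenvalue bound is of smaller order than the relevant entry below.

| Marginal distribution | Fixed $T$ | Independent periods, any $T$ | Dependence over units and time |
|---|---|---|---|
| Smooth and non-normal | $N^{1/2}$ | $(NT)^{1/2}$ | $(NT)^{1/2}$ |
| Binary or finitely valued | $N^{1/3}$ | $N^{1/3}T^{2/3}$ | $(NT)^{1/3}$ |

The entry $N^{1/3}T^{2/3}$ is established up to an arbitrarily small power of $T$. The other five are exact. In the last column the eigenvalue is that of the full $NT\times NT$ matrix.

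Section 2 defines the dependence and gives the normal approximation results. Section 3 applies them to panel estimators, first with independent periods and then with time series dependence. Section 4 concludes. The theorems are proved in the appendix.

## 2 Measuring Cross-sectional Dependence

Throughout, $Z$ is standard normal, $\|\cdot\|_p$ is the $L^p$ norm, and $\asymp$ means equality up to positive constant factors. Covariances alone cannot give a CLT.

*Example 1:* Let $\varepsilon_i=Z_0Z_i$, with $Z_0,\dots,Z_N$ independent standard normal. The covariance matrix is the identity, but $N^{-1/2}\sum\varepsilon_i$ is a product of two independent normal variables.

We therefore work with a family in which a correlation matrix determines the dependence, while that matrix and the marginal distributions remain arbitrary.

**Gaussian Copula Errors:** The errors are $\varepsilon_j=g_j(\xi_j)$, $j=1,\dots,n$, where $Eg_j(Z)^2<\infty$, $\xi\sim\mathcal N(0,R)$, and $R$ is any correlation matrix, possibly singular.

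A marginal distribution function $H$ is obtained from $g=H^{-1}\circ\Phi$. The next proposition shows that the largest eigenvalues of $R$ and of $\Omega=\mathrm{Var}(\varepsilon)$ give the same classification. Inequality (1) is known (Veraar, 2009; Guo and Zhang, 2022).

*Proposition 1: For any square integrable $g_j$,*
$$\mathrm{Var}\sum_j g_j(\xi_j)\le\lambda_{\max}(R)\sum_j\mathrm{Var}\,g_j(\xi_j).\tag{1}$$
*If every $g_j$ equals one nondecreasing, nonconstant $g$, then $\lambda_{\max}(\Omega)\asymp\lambda_{\max}(R)$.*

PROOF: Let $c_q$ be the vector of $q$-th orthonormal Hermite coefficients of the $g_j$. The variance in (1) equals $\sum_{q\ge1}c_q'R^{\circ q}c_q$, where $\circ$ is the entrywise product. With $\lambda=\lambda_{\max}(R)$, Schur's product theorem gives
$$\lambda I-R^{\circ q}=(\lambda I-R)\circ R^{\circ(q-1)}\succeq0.$$
This proves (1), and hence $\lambda_{\max}(\Omega)\le\lambda\,\mathrm{Var}\,g(Z)$. The term $q=1$ gives $\Omega\succeq\{EZg(Z)\}^2R$, and $EZg(Z)>0$. ∎

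### 2.1 Other Norms

Basak and Das (2018) conjecture that $\lambda_{\max}(\Omega)$, $N^{-1}\sum_{i,j}|\Omega_{ij}|$ and $N^{-1}\sum_{i,j}\Omega_{ij}^2$ are bounded together. Two elementary examples show that they are not.

*Example 2:* Let $\lfloor\sqrt N\rfloor$ units share one error, and let the others be independent with the same non-normal marginal. The two averages are bounded, while $\lambda_{\max}\asymp\sqrt N$. The sum of the errors is not asymptotically normal.

*Example 3:* Let $R=I+(D-\mathrm{diag}\,D)/(4\sqrt N)$, where $D$ is a symmetric Hadamard matrix. All eigenvalues lie in $[1/2,3/2]$, while every absolute row sum is of order $\sqrt N$.

Thus a CLT under an eigenvalue condition does not follow from one under absolute summability.

### 2.2 Distance from Normality

For a random variable $S$ with standard deviation $\sigma$, put
$$d(S)=\sup\{|E\phi(S-ES)-E\phi(\sigma Z)|:\ \phi\text{ is 1-Lipschitz}\}.$$
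Along a sequence, $(S-ES)/\sigma\to\mathcal N(0,1)$ if and only if $d(S)/\sigma\to0$.

The first theorem says that a function of a Gaussian vector is nearly normal when the entries of its *gradient* have a small largest covariance eigenvalue. Let $B$ be a standard Brownian motion in $\mathbb R^m$, with filtration $\mathcal F_s$.

**Theorem 1:** *Let $F:\mathbb R^m\to\mathbb R$ be locally Lipschitz with $E|\nabla F(B_1)|^4<\infty$. Let $S=F(B_1)$ have variance $\sigma^2>0$. Define*
$$K_s=\lambda_{\max}\{\mathrm{Var}(\nabla F(B_1)\mid\mathcal F_s)\},\qquad\kappa^2=\int_0^1\|K_s\|_2\,ds.$$
*Then $d(S)\le5\kappa$. The total variation distance between $S$ and $\mathcal N(ES,\sigma^2)$ is at most $10\kappa/\sigma$.*

**Remark 1:** Suppose $F$ is twice continuously differentiable. The Gaussian Poincaré inequality, applied conditionally, gives $K_s\le E(\|\nabla^2F\|_{op}^2\mid\mathcal F_s)$. Hence
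$$\kappa\le(E\|\nabla^2F\|_{op}^4)^{1/4}.$$
Up to a constant, Theorem 1 then gives Chatterjee's inequality with the factor $(E|\nabla F|^4)^{1/4}/\sigma\ge1$ removed. Removing this factor moves the boundary for smooth errors from $N^{1/3}$ to $N^{1/2}$.

**Theorem 2:** *Let $S=\sum_{j=1}^ng_j(\xi_j)$ and $\lambda=\lambda_{\max}(R)$.*

*(a) If the $g_j$ are locally Lipschitz, then $d(S)\le5\lambda\,\|\max_j|g_j'(\xi_j)|\,\|_4$.*

*(b) If each $g_j$ has total variation at most $L$, then $d(S)\le10L\lambda^{3/4}n^{1/4}$.*

*(c) If the $g_j$ are measurable, $|g_j|\le L$ and $\lambda_{\min}(R)\ge\gamma>0$, then $d(S)\le21L\lambda/\sqrt\gamma$.*

We next obtain the exact order for a given marginal distribution.

**Regular Marginal:** The function $g$ is regular if it is nondecreasing, is not affine, and is continuously differentiable outside a bounded interval, with $|g'(x)-g'(y)|\le C(1+|x-y|)$ there.

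No smoothness is required inside the interval. The uniform, exponential, logistic and censored normal laws are included, as is every nondegenerate law with finitely many values. An affine $g$ gives exactly normal sums. Define
$$\omega(\delta)=\|g(Z+\delta)-g(Z)\|_2,\qquad\Delta(n,h)=\sup d\Big(\sum_{j=1}^na_jg(\xi_j)\Big).$$
The supremum is over all weights $|a_j|\le1$ and all correlation matrices with $\lambda_{\max}(R)\le h$.

**Theorem 3:** *(a) For every square integrable $g$, $\Delta(n,h)=o(\sqrt{nh})$ as $h/n\to0$.*

*(b) If $g$ is regular, then for all $n\ge n_0$ and $2\le h\le n$,*
$$\Delta(n,h)\asymp\sqrt{nh}\;\omega\big(\sqrt{h/n}\big).\tag{2}$$
*The constants and $n_0$ depend only on $g$.*

By (2), $\Delta(n,h)=o(\sqrt n)$ exactly when $h\,\omega^2(\sqrt{h/n})\to0$.

*Example 4:* If $g$ is regular and locally Lipschitz, then $\omega(\delta)\asymp\delta$ and $\Delta\asymp h$. We call such marginals smooth. The boundary is $n^{1/2}$.

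*Example 5:* If $g$ is regular and has a jump, then $\omega^2(\delta)\asymp\delta$ and $\Delta\asymp h^{3/4}n^{1/4}$. The boundary is $n^{1/3}$.

*Example 6:* If $g(x)=\mathrm{sign}(x)|x|^a$ with $0<a<1/2$, then $\omega^2(\delta)\asymp\delta^{1+2a}$. The boundary is $n^{(1+2a)/(3+2a)}$.

**Remark 2:** The failure at $n^{1/3}$ does not come from one dominant cluster. It comes from many pairs of nearly collinear clusters whose contributions almost cancel. A faint common factor controls how well they cancel, which makes the conditional variance of the sum random. For bounded errors, Theorem 2(c) restores the boundary $n^{1/2}$ when $\lambda_{\min}(R)$ is bounded away from zero.

**Remark 3:** Theorem 1 also covers some non-Gaussian shocks. Let $S=\sum_jg_j((Au)_j)$, where $u_l=\psi_l(Z_l)$ with independent $Z_l$. Suppose all $g_j$ and $\psi_l$ have two continuous, uniformly bounded derivatives. The Hessian of $S$ is
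$$\mathrm{diag}(\psi')A'\mathrm{diag}(g'')A\,\mathrm{diag}(\psi')+\mathrm{diag}(\psi''\circ A'g').$$
Remark 1 gives $d(S)\le C\{\lambda_{\max}(AA')+\max_l\sum_j|A_{jl}|\}$.

## 3 Linear Panel Data Models

Consider
$$y_{it}=\mu_i+x_{it}'\beta+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,$$
where $\beta\in\mathbb R^k$, $T\ge2$ and $n=NT\to\infty$. The errors $\varepsilon_{it}=g_{it}(\xi_{it})$ have mean zero and a joint Gaussian copula.

For the fixed effect estimator, let $\tilde x_{it}$ be $x_{it}$ minus its unit mean. For the pooled estimator, subtract the overall mean. In that case the intercept is common, and any random effect is part of $\varepsilon_{it}$. For either estimator,
$$\hat\beta-\beta=\Big(\sum_{i,t}\tilde x_{it}\tilde x_{it}'\Big)^{-1}U,\qquad U=\sum_{i,t}\tilde x_{it}\varepsilon_{it}.$$
Put $W=\mathrm{Var}(U)$ and $V=\mathrm{Var}(\hat\beta)$.

**Assumption A1:** The regressors are nonrandom and uniformly bounded, and $\sum\tilde x_{it}\tilde x_{it}'$ is nonsingular.

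**Assumption A2:** $\liminf\lambda_{\min}(W)/NT>0$.

A2 excludes cancellations that make the score variance of smaller order than $NT$. We ask when
$$V^{-1/2}(\hat\beta-\beta)\to\mathcal N(0,I_k).\tag{3}$$
We say that *the CLT holds over a class* of error distributions if (3) holds for every sequence of designs and members of the class satisfying A1 and A2.

### 3.1 Independent Periods: Fixed and Random Effect Models

**Theorem 4:** *Fix a regular $g$ and a sequence $2\le h_N\le N$. Consider the class in which $g_{it}=g$ and the vectors $\xi_{\cdot t}$ are i.i.d. $\mathcal N(0,R)$ with $\lambda_{\max}(R)\le h_N$. Put*
$$\rho=\frac{h_N}{T}\,\omega^2\big(\sqrt{h_N/N}\big).$$

*(a) If the CLT holds over this class, then $\rho\to0$.*

*(b) If $T$ is bounded, or if $g$ is smooth, then $\rho\to0$ is also sufficient. In all cases it is sufficient that $\rho T^\eta\to0$ for some $\eta>0$.*

**Remark 4:** Under weak dependence, (b) applies whenever $NT\to\infty$. For these errors, the condition $N/T\to0$ is therefore unnecessary. Under strong dependence, $\rho\asymp N/T$, so that condition becomes necessary if all designs are allowed. It can be dropped when the regressors load on the strong factors, as in Theorem 5(a) below.

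#### 3.1.1 Inference with Few Periods

Split the periods into a fixed number $J\ge2$ of groups, each with at least two periods. Let $b_1,\dots,b_J$ be the group estimates of one coefficient $\beta_1$. Denote their mean by $\bar b$ and their sample standard deviation by $s_b$.

**Corollary 1:** *Suppose A1, A2 and a sufficient condition of Theorem 4(b) hold in each group. For $\alpha\le0.083$,*
$$\limsup P\big(\sqrt J\,|\bar b-\beta_1|>t_{J-1,1-\alpha/2}\,s_b\big)\le\alpha.$$

PROOF: The $b_j-\beta_1$ are independent and asymptotically normal. Divide them by their largest standard deviation, and pass to a subsequence along which the variances converge. For independent centred normal variables with arbitrary variances, not all zero, the bound is Theorem 1 of Ibragimov and Müller (2010), due to Bakirov and Székely. The boundary of the rejection region has limiting probability zero. ∎

Four periods thus suffice for fixed effect inference under moderate dependence of unknown form, up to the boundary in Theorem 4.

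### 3.2 Dependence over Units and Time: Fixed and Random Effect Models

Now let $R$ be the $n\times n$ correlation matrix of all the $\xi_{it}$, and put $\lambda=\lambda_{\max}(R)$. Neither stationarity nor mixing is assumed.

**Theorem 5:** *Assume A1 and A2.*

*(a) Let $g_{it}=g$ be any square integrable function. If $\lambda=o(n)$ and $\liminf\lambda_{\min}(W)/(n\lambda)>0$, then (3) holds. In particular, it holds whenever $\lambda$ is bounded.*

*(b) Let $g_{it}=g$ be regular and $2\le h_n\le n$. The CLT holds over the class $\lambda\le h_n$ if and only if*
$$h_n\,\omega^2\big(\sqrt{h_n/n}\big)\to0.$$

*(c) Let the $g_{it}$ be arbitrary, with $\sup E|\varepsilon_{it}|^{2r}<\infty$ for some $r>1$, and let $\lambda_{\min}(R)$ be bounded away from zero. Then (3) holds if $\lambda=o(n^{(r-1)/(2r-1)})$. For uniformly bounded errors, $\lambda=o(\sqrt n)$ suffices.*

**Remark 5:** Suppose $\xi_{\cdot t}$ is stationary with autocovariance matrices $R_j$, and $R_0$ is nonsingular. Basak and Das (2018) note the bound
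$$\lambda\le\lambda_{\max}(R_0)\Big(1+2\sum_{j\ge1}\|R_0^{-1/2}R_jR_0^{-1/2}\|_{op}\Big).$$
If the series is bounded and $\lambda_{\max}(R_0)\asymp h_N$, part (a) proves normality at their rate $\sqrt{NT/h_N}$. It needs only $h_N/NT\to0$ and a nondegenerate variance at that rate.

**Remark 6:** The exponent in (c) is the one obtained by Hansen and Lee (2019) for independent clusters of equal size. Here the largest eigenvalue replaces the cluster size, and no two observations need be independent.

## 4 Conclusions

For Gaussian copula errors, a bound on the largest eigenvalue is enough to give a CLT. The permissible bound depends on the marginal distribution through one modulus of continuity. In short panels with regular marginals, the boundary always lies between $N^{1/3}$ and $N^{1/2}$, inside the range of moderate dependence.

Two questions remain open. We have not found the exact boundary for marginals with irregular or heavy tails. We also do not know whether the factor $T^\eta$ in Theorem 4(b) can be removed for nonsmooth marginals.

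## Appendix

### PROOF OF THEOREM 1

We use a martingale embedding, as in Eldan, Mikulincer and Zhai (2020), and combine Stein's method with the Clark-Ocone formula, as in Privault and Torrisi (2013). That formula states that
$$H(B_1)=EH(B_1)+\int_0^1E(\nabla H(B_1)\mid\mathcal F_s)\cdot dB_s$$
for locally Lipschitz $H$ with $H(B_1)$ and $\nabla H(B_1)$ square integrable.

Assume $ES=0$, and write $G=\nabla F(B_1)$. The $L^4$ Poincaré inequality gives $ES^4<\infty$. Put
$$G_s=E(G\mid\mathcal F_s),\quad S_s=E(S\mid\mathcal F_s),\quad v_s=\mathrm{Var}(S\mid\mathcal F_s),\quad Q=\int_0^1|G_s|^2ds.$$
Then $S=\int G_s\cdot dB_s$, $EQ=\sigma^2$ and $v_s\le E(Q\mid\mathcal F_s)$.

*Step 1: $Q$ is concentrated.* The Clark-Ocone formula for $F^2$ and Itô's formula give, respectively,
$$S^2=\sigma^2+2\int_0^1E(SG\mid\mathcal F_s)\cdot dB_s,\qquad S^2=Q+2\int_0^1S_sG_s\cdot dB_s.$$
Subtraction and the conditional Cauchy-Schwarz inequality give
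$$Q-\sigma^2=2\int_0^1\mathrm{Cov}(S,G\mid\mathcal F_s)\cdot dB_s,\qquad|\mathrm{Cov}(S,G\mid\mathcal F_s)|^2\le K_sv_s.\tag{4}$$
Therefore
$$\mathrm{Var}\,Q\le4\int_0^1\|K_s\|_2\|v_s\|_2\,ds\le4\kappa^2\|Q\|_2\le4\kappa^2\{\sigma^2+\mathrm{sd}(Q)\}.$$
Solving this quadratic inequality gives $\mathrm{sd}(Q)\le2\kappa\sigma+4\kappa^2$.

*Step 2: a Stein identity.* Let $f$ have a bounded continuous derivative. The Clark-Ocone formula for $f\circ F$ and the Itô isometry give
$$E\{Sf(S)\}=E\{f'(S)\Gamma\},\qquad\Gamma=\int_0^1G_s\cdot G\,ds.$$
Conditioning on $\mathcal F_s$, we obtain
$$E|\Gamma-Q|\le\int_0^1E|G_s\cdot(G-G_s)|\,ds\le\int_0^1E\big(|G_s|K_s^{1/2}\big)ds\le\sigma\kappa.$$
Hence $E|\Gamma-\sigma^2|\le3\kappa\sigma+4\kappa^2$.

*Step 3: conclusion.* Stein's equation $f'(x)-xf(x)=\phi(x)-E\phi(Z)$ has a solution with $|f'|\le1$ when $\phi$ is 1-Lipschitz. It has one with $|f'|\le2$ when $\phi$ is continuous with values in $[0,1]$ (Nourdin and Peccati, 2012, Chapter 3).

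Evaluating the equation at $S/\sigma$ bounds $d(S)$ by $E|\Gamma-\sigma^2|/\sigma$, and the total variation distance by $2E|\Gamma-\sigma^2|/\sigma^2$. Both claims follow if $\kappa\le\sigma/2$. Otherwise they are immediate, since $d(S)\le2\sigma$ and the total variation distance is at most one. ∎

### PROOF OF THEOREM 2

The triangle inequality gives, for any square integrable $S'$ and $S''$,
$$d(S'+S'')\le d(S')+2\,\mathrm{sd}(S'').\tag{5}$$

(a) Assume the right side is finite. Write $\xi_j=e_j\cdot B_1$, where the $e_j$ are the rows of $R^{1/2}$. Then $G=\sum_je_jg_j'(\xi_j)$ almost surely. Given $\mathcal F_s$, the vector $\xi$ is Gaussian with covariance $(1-s)R$. By (1), for a unit vector $v$,
$$\mathrm{Var}(v\cdot G\mid\mathcal F_s)\le\lambda\sum_j(v\cdot e_j)^2\,\mathrm{Var}(g_j'(\xi_j)\mid\mathcal F_s).$$
Since $\sum_j(v\cdot e_j)^2\le\lambda$,
$$K_s\le\lambda^2\max_j\mathrm{Var}(g_j'(\xi_j)\mid\mathcal F_s).\tag{6}$$
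The maximum is at most $E(\max_jg_j'(\xi_j)^2\mid\mathcal F_s)$. Theorem 1 now gives (a).

We record a second consequence of (6). Suppose the $g_j'(Z)$ have finite fourth moments, and $\mathrm{Var}\,g_j'(x+\sqrt uZ)\le L_1^2/\sqrt u$ for all $j$, $x$ and $0<u\le1$. Then
$$K_s\le\lambda^2L_1^2(1-s)^{-1/2},\qquad d(S)\le8\lambda L_1.\tag{7}$$

(b) For a function $f$, put $f^\delta(x)=\delta^{-1}\int_0^\delta f(x+y)\,dy$. Its derivative is $\{f(x+\delta)-f(x)\}/\delta$ almost everywhere. Bounded variation gives
$$\int\{g_j(x+y)-g_j(x)\}^2dx\le L^2\delta,\qquad0\le y\le\delta.$$
The density of $x+\sqrt uZ$ is at most $u^{-1/2}$. So (7) applies to the $g_j^\delta$ with $L_1=L/\sqrt\delta$, and also $E(g_j-g_j^\delta)^2(Z)\le L^2\delta$. By (1) and (5),
$$d(S)\le8\lambda L/\sqrt\delta+2L\sqrt{\lambda n\delta}.$$
Take $\delta=\sqrt{\lambda/n}$.

(c) Write $\xi_j=\sqrt{1-\gamma/2}\,\zeta_j+\sqrt{\gamma/2}\,Z_j$. Here the $Z_j$ are independent of each other and of $\zeta$, and $\zeta$ has a correlation matrix with largest eigenvalue at most $2\lambda$.

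Let $m_j(y)$ and $\nu_j(y)$ be the mean and variance of $g_j(\xi_j)$ given $\zeta_j=y$. Put $c_\gamma=\sqrt{2/\gamma-1}$. Differentiating the normal density gives
$$m_j'=c_\gamma E(g_jZ_j\mid\zeta_j=y),\qquad\nu_j'=c_\gamma E\{(g_j-m_j)^2Z_j\mid\zeta_j=y\}.$$
Thus $|m_j'|\le c_\gamma L$ and $|\nu_j'|\le2c_\gamma L\sqrt{\nu_j}$. It follows that $\tau=\{\sum_j\nu_j(\zeta_j)\}^{1/2}$ is a $c_\gamma L$-Lipschitz function of $\zeta$. The Poincaré inequality gives $\mathrm{sd}(\tau)\le2L\sqrt{\lambda/\gamma}$. By (a), $S'=\sum_jm_j(\zeta_j)$ satisfies $d(S')\le15L\lambda/\sqrt\gamma$.

For independent centred $X_j$, Goldstein (2010) proves $d(\sum X_j)\le\sum E|X_j|^3/\sum EX_j^2$. Apply this given $\zeta$. It shows that $S$ is within Wasserstein distance $2L$ of $S'+\tau Z$, where $Z$ is independent of $\zeta$.

Replacing $\tau$ by $E\tau$ costs at most $\mathrm{sd}(\tau)$. Replacing $S'$ by a normal variable then costs at most $d(S')$. The resulting normal law has variance $\mathrm{Var}\,S-\mathrm{Var}\,\tau$, and correcting this costs at most $\mathrm{sd}(\tau)$. The total is at most $21L\lambda/\sqrt\gamma$. ∎

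### PROOF OF THEOREM 3

(a) Given $\epsilon>0$, choose an $L$-Lipschitz $f$ with $\|g(Z)-f(Z)\|_2\le\epsilon$. By Theorem 2(a), (1) and (5), $\Delta(n,h)\le5hL+2\epsilon\sqrt{nh}$. This proves (a).

(b) Constants $c,C>0$ depend only on $g$. Choose $A$ so large that $[-A,A]$ contains the exceptional interval in its interior and $g(A)>g(-A)$. Put
$$g_1(x)=g(\max\{-A,\min\{x,A\}\}),\qquad g_0=g-g_1.$$
Both functions are nondecreasing. Moreover $g_0$ is locally Lipschitz, with $|g_0'(x)-g_0'(y)|\le C(1+|x-y|)$. Define
$$w^2(\delta)=\int\{g_1(x+\delta)-g_1(x)\}^2dx.$$
The function $w$ is nondecreasing. For positive integers $m$,
$$\sqrt m\,w(\delta)\le w(m\delta)\le m\,w(\delta),\qquad\text{and}\qquad w(\delta)\ge c\delta\ \text{ for }\delta\le4.\tag{8}$$
For the first two inequalities, split an increment of length $m\delta$ into $m$ nonnegative increments of length $\delta$. For the third, use Cauchy-Schwarz: the increment has integral $\delta\{g(A)-g(-A)\}$ and vanishes outside $[-A-4,A]$.

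For $1/2\le\tau\le1$ and $-2\le y_1\le y_2\le2$, we also have
$$\|g(\tau Z+y_2)-g(\tau Z+y_1)\|_2\asymp w(y_2-y_1).\tag{9}$$
Indeed, the density of $\tau Z+y_1$ is bounded above and below on $[-A-4,A]$. The increment of $g_0$ is nonnegative and has $L^2$ norm at most $C(y_2-y_1)$. In particular, $\omega\asymp w$ on $(0,1]$.

*Upper bound.* Let $\delta=\sqrt{h/n}$, and put $e=\sqrt{nh}\,w(\delta)=hw(\delta)/\delta$. Split $S=\sum a_jg(\xi_j)$ as $S'+S''$, where
$$S'=\sum_ja_j(g_0+g_1^\delta)(\xi_j),\qquad S''=\sum_ja_j(g_1-g_1^\delta)(\xi_j).\tag{10}$$
For all $x$ and $0<u\le1$,
$$\mathrm{Var}\,(g_0+g_1^\delta)'(x+\sqrt uZ)\le C+\frac{2w^2(\delta)}{\delta^2\sqrt u}\le\frac{Cw^2(\delta)}{\delta^2\sqrt u}.$$
So (7) gives $d(S')\le Ce$. Since $0\le g_1^\delta(x)-g_1(x)\le g_1(x+\delta)-g_1(x)$, inequality (1) gives $\mathrm{sd}(S'')\le e$. The upper bound follows from (5).

*Lower bound.* Apply the next lemma with the test function $\phi(x)=\sigma\cos(x/\sigma)$.

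**Lemma 1:** *For $n\ge n_0$ and $2\le h\le n$, there are weights $a_j\in\{-1,0,1\}$ and a matrix $R$ with $\lambda_{\max}(R)\le h$ such that $S=\sum a_jg(\xi_j)$ is symmetric and*
$$\sigma^2=\mathrm{Var}\,S\ge c\,nh\,\omega^2\big(\sqrt{h/n}\big),\qquad E\cos(S/\sigma)\ge\exp(-1/2)+c.$$

**PROOF OF LEMMA 1:** We may assume that $n/h$ exceeds a large constant $C_0$. Otherwise replace $h$ by $n/C_0$, which changes the variance bound only by a constant. Set
$$b=\lfloor h/2\rfloor,\qquad M=2\lfloor n/(4b)\rfloor,\qquad\delta=M^{-1/2},\qquad\tau=\sqrt{1-\delta^2}.$$
Then $b\asymp h$, $M\asymp n/h$ and $2bM\le n$.

Let $\zeta,Z_1,\dots,Z_M$ be independent standard normal. For each $m\le M$, take $b$ coordinates equal to $\tau Z_m+\delta\zeta$, with weight $(-1)^m$. Take another $b$ coordinates equal to $\tau Z_m-\delta\zeta$, with the opposite weight. Any remaining coordinates are independent and have weight zero.

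The loading vectors of $\zeta,Z_1,\dots,Z_M$ are orthogonal. The corresponding eigenvalues are $2bM\delta^2=2b$ and $2b\tau^2$. Hence $\lambda_{\max}(R)\le h$. We have
$$S=b\sum_{m=1}^M(-1)^mD_m,\qquad D_m=g(\tau Z_m+\delta\zeta)-g(\tau Z_m-\delta\zeta).$$
Given $\zeta=y$, the $D_m$ are i.i.d., with a variance that we call $\nu(y)$. Since $M$ is even, $S$ is conditionally symmetric, and $\sigma^2=b^2M\,E\nu(\zeta)$.

We first show that
$$\nu(y)\ge c\,w^2(\delta),\qquad1\le y\le2.\tag{11}$$
For a polynomial $P$, the function $(\tau,x)\mapsto E\{g(\tau Z+x)P(Z)\}$ is smooth near $(1,0)$. This follows by moving $\tau$ and $x$ into the normal density, since $g$ grows at most quadratically. Taking $P=1$ gives $|E(D_1\mid\zeta=y)|\le C\delta$.

As $g$ is not affine, some monic Hermite polynomial $H_q$ with $q\ge2$ has $Eg(Z)H_q(Z)\ne0$. For $P=H_{q-1}$, the derivative in $x$ at $(1,0)$ equals this nonzero number. For small $\delta$, therefore,
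$$|E\{D_1H_{q-1}(Z_1)\mid\zeta=y\}|\ge c\delta.$$
Since $EH_{q-1}(Z)=0$, this gives $\nu(y)\ge c\delta^2$. Consequently $E(D_1^2\mid\zeta=y)\le C\nu(y)$, and (9) proves (11). The variance bound follows from (11) and (8).

Next put $Y=\nu(\zeta)/E\nu(\zeta)$. If $|y|\le1/(2m)$ for an integer $m$, then (8) and (9) give
$$\nu(y)\le Cw^2(\delta/m)\le Cw^2(\delta)/m.$$
Choosing $m$ to be a large constant shows that $P(Y\le1/2)\ge c$.

The function $\exp(-y/2)$ lies above its tangent at $1$, with a fixed positive gap on $[0,1/2]$. Since $EY=1$,
$$E\exp(-Y/2)\ge\exp(-1/2)+c.$$

Finally, let $\chi=E\{\exp(ibD_1/\sigma)\mid\zeta\}$. Then
$$|\chi|^2=E[\cos\{b(D_1-D_2)/\sigma\}\mid\zeta]\ge1-Y/M.$$
Hence
$$E\cos(S/\sigma)=E|\chi|^M\ge E(1-Y/M)_+^{M/2}.$$
As $M\to\infty$, $(1-y/M)_+^{M/2}\to\exp(-y/2)$ uniformly in $y\ge0$. Taking $C_0$ large proves the lemma, and with it Theorem 3. ∎

### PROOF OF THEOREM 4

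The matrix $V^{-1/2}(\sum\tilde x_{it}\tilde x_{it}')^{-1}W^{1/2}$ is orthogonal. So, for a unit vector $l$,
$$l'V^{-1/2}(\hat\beta-\beta)=\sum_{i,t}a_{it}\varepsilon_{it},\qquad|a_{it}|\le C\lambda_{\min}(W)^{-1/2}.\tag{12}$$
This sum has variance one. By the Cramér-Wold device, (3) follows from its asymptotic normality for each $l$.

(a) Suppose $\rho\ge c$ along a subsequence. Since $\rho\le CN/T$ and $NT\to\infty$, we have $N\to\infty$ there. Take $k=1$.

On $N_1=\lfloor N/2\rfloor$ units, use the matrix and weights of Lemma 1 with bound $\min(h_N,N_1)$. For these units set $x_{i1}=a_i$, $x_{i2}=-a_i$, and $x_{it}=0$ otherwise. Let the other units be independent, with $x_{it}=(-1)^t$ for $t\le2\lfloor T/2\rfloor$ and zero otherwise. Off the subsequence, use only units of the second kind.

Each unit's regressors sum to zero, so $\tilde x=x$ for both estimators. Along the subsequence,
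$$U=S_1-S_2+U_0,$$
with independent terms. Here $S_1$ and $S_2$ are copies of the variable in Lemma 1, with variance $\sigma^2\ge c\rho NT\ge c'NT$. The variable $U_0$ is asymptotically normal, with variance $\sigma_0^2\asymp NT$. Thus A1 and A2 hold.

Suppose (3) held. Characteristic functions converge uniformly on bounded sets, and $\sigma_0/\sigma$ is bounded. Evaluating the characteristic function of $U$ at $1/\sigma$ would give
$$\{E\cos(S_1/\sigma)\}^2\exp\Big(-\frac{\sigma_0^2}{2\sigma^2}\Big)-\exp\Big(-1-\frac{\sigma_0^2}{2\sigma^2}\Big)\to0.$$
This contradicts Lemma 1.

(b) The full correlation matrix is $I_T\otimes R$. By Theorem 3(b), the distance $d$ for (12) is at most
$$C\sqrt{h_N}\,\omega\big(\sqrt{h_N/NT}\big).$$
This is $O(\sqrt\rho)$ if $T$ is bounded or $\omega(\delta)\asymp\delta$. For the remaining assertion we need higher moments.

**Lemma 2:** *In the setting of (10), $\|S-ES\|_p\le C_p\{\mathrm{sd}(S)+e\}$ for every $p\ge2$.*

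**PROOF OF LEMMA 2:** For $S'$, (7) bounds $K_s$ by a nonrandom function with integral at most $Ce^2$. The gradient grows at most linearly, so $Q$ has all moments. The Burkholder-Davis-Gundy and Minkowski inequalities, applied to (4), give
$$\|Q-\mathrm{Var}\,S'\|_p\le C_p\Big\|\int_0^1K_sv_s\,ds\Big\|_{p/2}^{1/2}\le C_p\,e\,\|Q\|_p^{1/2}.$$
Hence $\|Q\|_p\le C_p(\mathrm{Var}\,S'+e^2)$. Also $\mathrm{sd}(S')\le\mathrm{sd}(S)+e$. A second use of the Burkholder-Davis-Gundy inequality gives the required bound for $S'$.

For $S''$, we use Theorem 1 of Chen, Dafnis and Paouris (2015): if $R\preceq hI$ and $f_j\ge0$, then
$$E\prod_jf_j(\xi_j)\le\prod_j\{Ef_j(Z)^h\}^{1/h}.$$
By monotonicity and (8), $\delta\{g_1(x+\delta)-g_1(x)\}^2\le w^2(2\delta)\le4w^2(\delta)$ for every $x$. So the centred summands $r_j$ of $S''$ satisfy $|hr_j/e|\le2$ and $E(hr_j/e)^2\le\delta^2$. Therefore
$$E\exp\{\pm(S''-ES'')/e\}\le(1+C\delta^2)^{n/h}\le\exp(C).$$
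This gives $\|S''-ES''\|_p\le C_pe$. ∎

Now write (12) as $\sum_tF_t$, where the $F_t=\sum_ia_{it}\varepsilon_{it}$ are independent with variances $\sigma_t^2$ summing to one. Theorem 3(b) and Lemma 2 give
$$d(F_t)\le C\sqrt\rho,\qquad\|F_t\|_p\le C_p(\sigma_t+\sqrt\rho).$$
The proofs of these upper bounds do not require $n\ge n_0$. Put $\theta=\rho^{1/6}$. At a fixed argument, compare the characteristic functions of $F_t$ and $\sigma_tZ$.

At most $\theta^{-2}$ periods have $\sigma_t>\theta$. Their total discrepancy is at most $C\sqrt\rho/\theta^2=C\theta$.

For each other period, Taylor's formula bounds the discrepancy by $CE|F_t|^3$. For $p>3$ we have $|x|^3\le\theta^{1/2}x^2+\theta^{(3-p)/2}|x|^p$. These periods therefore contribute at most
$$C\theta^{1/2}+C_pT\theta^{(p+3)/2}.$$
If $\rho T^\eta\to0$, this tends to zero for $p$ large enough. The characteristic function of (12) thus converges to that of $Z$. ∎

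### PROOF OF THEOREM 5

(a) The distance $d$ for (12) is at most $C\Delta(n,\lambda)/\sqrt{n\lambda}$. It tends to zero by Theorem 3(a).

(b) Sufficiency follows from (12), A2 and Theorem 3(b).

For necessity, suppose $h_n\omega^2(\sqrt{h_n/n})\ge c$ along a subsequence. Put $n_1=N\lfloor T/2\rfloor\ge n/3$. Place the construction of Lemma 1, with bound $\min(h_n,n_1)$, on the observations at the first $\lfloor T/2\rfloor$ odd dates, and use its weights as the regressor. Place an independent copy with opposite weights at the following even dates. Any remaining date has independent errors and zero regressors.

Then $\tilde x=x$ and $U=S_1-S_2$. Its variance is at least $c'n$, so A2 holds. The argument of Theorem 4(a), with $U_0=0$, shows that (3) fails.

(c) Split each $g_{it}$ into $g_{it}1\{|g_{it}|\le L\}$ and a remainder with variance at most $CL^{2-2r}$. By Theorem 2(c), (1) and (5), the distance $d$ for (12) is at most
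$$C\big(L\lambda/\sqrt n+\sqrt\lambda\,L^{1-r}\big).$$
With $L=(n/\lambda)^{1/(2r)}$, both terms in parentheses equal $(\lambda^{2r-1}/n^{r-1})^{1/(2r)}$, which tends to zero. For uniformly bounded errors no truncation is needed, and the bound is $C\lambda/\sqrt n$. ∎
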